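# What a Sample of the Horizon Is Worth: Optimal Competitive Ratios for the Secretary Problem with a Random Number of Candidates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the secretary problem in which the number of candidates has an unknown distribution on $\{1,\dots,n\}$, and $m$ samples of this number are available. We ask what fraction of the optimal success probability can be guaranteed, and we determine it up to universal constants for all $m$ and $n$. The answer is a staircase. One sample raises the ratio from $\Theta(1/\log n)$ to $\Theta(1/\sqrt{\log n})$, the next $(\log n)^{1/4}$ samples gain only a constant factor, and infinitely many further plateaus follow. Beyond the staircase we also find the leading constant: ratio $r$ takes $(1+o(1))\frac{r}{r-1-\log r}\log n\log\log n$ samples, uniformly as $r\to1$.

## 1. Introduction

An online decision maker seldom knows how many opportunities will arrive, but often has records of how many arrived in the past. A basic model of this situation is the secretary problem with a random number $N$ of candidates (Presman and Sonin, 1973). Zhang and Jaillet (2023) gave two guarantees for it. If the distribution $\mathbf p$ of $N$ is known, a single threshold earns a $1/e$ fraction of the optimum. If $\mathbf p$ is only sampled, the optimum can be learned up to an additive error.

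The first guarantee is multiplicative and the second is additive. The difference matters, because the optimal success probability for $N\le n$ can be as small as $1/L$, where
$$L:=1+\tfrac12+\dots+\tfrac1n=\log n+O(1).$$
On such distributions, an additive guarantee with fixed error is met by hiring nobody.

In this work, we ask for the multiplicative value of samples. Let $R(m,n)$ be the largest fraction of the optimum that $m$ samples guarantee in expectation, over all distributions on $\{1,\dots,n\}$. We give two answers.

a) Few samples setting. For all $m\ge1$ and $n\ge2$, up to universal constants,
$$R(m,n)\asymp\max_{j\ge1}\ \min\Big\{L^{-1/(j+1)},\ \Big(\frac{m}{jL}\Big)^{j/(j+1)}\Big\}.$$
A single-threshold strategy computed without knowledge of $n$ attains this order.

b) Many samples setting. Ratio $r$ takes $(1+o(1))\frac{r}{r-1-\log r}L\log L$ samples. In particular, ratio $1/e$ takes $(1+o(1))\log n\log\log n$ samples, and ratio $1-\epsilon$ with $\epsilon\to0$ takes $(2+o(1))\epsilon^{-2}\log n\log\log n$.

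### 1.1. Comparison with previous work

**No samples.** When only the bound $N\le n$ is known, the best guarantee on the success probability is of order $1/L$ (Abdel-Hamid et al., 1982; Hill and Krengel, 1991; Oveis Gharan and Vondrák, 2011). We use the equalizing strategy from this line of work as a fallback. Our second family of hard instances is a perturbation of the hard distribution of Abdel-Hamid et al.

**Samples of the horizon.** The closest work is Zhang and Jaillet (2023), from which we take the model and the idea of grouping horizons into geometric blocks. Applied with additive error of order $1/L$, their theorem gives a constant ratio from $O(L^2\log L)$ samples. Their $\Omega(1/\epsilon^2)$ lower bound shows that no worst-case additive theorem can bring this below order $L^2$. We show that the true requirement is $\Theta(L\log L)$. With fewer samples, mixing their algorithm with the equalizing strategy gives a ratio of about $\sqrt m/L$, whereas one sample already gives $1/\sqrt L$. Our factor $\log\log n$ concerns relative error and does not bear on their conjecture about additive error.

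**Samples of the values.** Kaplan et al. (2020), Rubinstein et al. (2020) and Correa et al. (2021) give competitive guarantees from samples of the candidates' values. There the samples carry information about quality rather than about the length of the sequence.

**Selecting a multinomial cell.** Choosing the most probable cell from samples is a classical problem (Bechhofer et al., 1959). The optimality of the largest count among symmetric rules goes back to Bahadur and Goodman (1952) and Eaton (1967), and we use their argument. The Poisson rate function in our sharp constant also governs sup-norm testing for counts (Kotekal et al., 2024), where the lower bounds likewise inflate one random cell. We have not found the staircase, which arises when the right cell is chosen with vanishing probability, in this literature.

### 1.2. Contribution

Up to constant factors, learning a strategy amounts to finding a heavy block among about $L$ dyadic blocks of horizons. This reduction loses a constant factor, so the sharp results need separate arguments.

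- *The whole learning curve* (Theorem 3.1). We show that $j$-fold collisions among the samples produce the $j$-th step of the staircase, and we prove a matching impossibility result.
- *The sharp constant* (Theorem 4.1). We prove one deviation inequality that covers all strategies at once. It yields an algorithm that optimizes for the empirical distribution when the empirical optimum is large and ignores the samples otherwise. A lower bound matches its leading constant.
- *No support bound* (Theorem 4.4). Among distributions with optimum at least $\alpha$, plain empirical optimization has the optimal leading constant as $\alpha\to0$.

### 1.3. Notations

We write $[n]=\{1,\dots,n\}$, $H_n=\sum_{i\le n}1/i$ and $L=H_n$. The sets of distributions on $\mathbb N$ and on $[n]$ are $\Delta$ and $\Delta^{(n)}$, and $\boldsymbol\delta^{(i)}$ is the point mass at $i$. Logarithms without a subscript are natural, and $h(x)=x\log x-x+1$.

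## 2. Preliminary

### 2.1. Setup

The horizon $N\sim\mathbf p$ is drawn, and $N$ candidates arrive in uniformly random order. The decision maker sees only relative ranks and may irrevocably accept one candidate. Success means accepting the best of the $N$. A candidate who is the best so far is called a *record*.

For $\mathbf q\in\mathcal S:=[0,1]^{\mathbb N}$, the strategy $\mathbf q$ accepts a record at position $i$ with probability $q_i$. Every strategy is dominated by one of these, simultaneously for all $\mathbf p$ (Zhang and Jaillet, 2023, Lemma 2.1). The success probability is (Abdel-Hamid et al., 1982)
$$A(\mathbf p,\mathbf q)=\sum_i\mu_i(\mathbf q)\,g_i(\mathbf p),\qquad g_i(\mathbf p)=\sum_{j\ge i}\frac ij\,p_j,\qquad \mu_i(\mathbf q)=\frac{q_i}{i}\prod_{l<i}\Big(1-\frac{q_l}{l}\Big).\tag{1}$$
Here $\mu_i$ is the probability of stopping at $i$ given $N\ge i$, so $\sum_i\mu_i\le1$. Hence
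$$A^*(\mathbf p):=\sup_{\mathbf q}A(\mathbf p,\mathbf q)\le\sup_i g_i(\mathbf p).$$
We use the same formulas for finite nonnegative measures in place of $\mathbf p$.

An *algorithm* maps $m$ i.i.d. samples from $\mathbf p$ to a strategy $\hat{\mathbf q}\in\mathcal S$. It may randomize and may know $n$. Its *ratio* on $\mathbf p$ is $\mathbb E[A(\mathbf p,\hat{\mathbf q})]/A^*(\mathbf p)$. We define
$$R(m,n)=\sup_{\text{algorithms}}\ \inf_{\mathbf p\in\Delta^{(n)}}\frac{\mathbb E[A(\mathbf p,\hat{\mathbf q})]}{A^*(\mathbf p)},\qquad m^*(r,n)=\min\{m:R(m,n)\ge r\}.$$

### 2.2. Two standard tools

The first tool is the equalizing strategy. The second is the change of measure behind both of our lower bounds. Proofs are in Appendix A.

**Lemma 2.1.** *Let $q^\circ_i=1/(L+1-H_{i-1})$ for $i\le n$, and $q_i^\circ=0$ otherwise. Then $A(\mathbf p,\mathbf q^\circ)=1/(L+1)$ for every $\mathbf p\in\Delta^{(n)}$.*

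**Lemma 2.2.** *Let $P_1,\dots,P_M,Q$ be distributions on a finite set, and let $\psi_1,\dots,\psi_M\ge0$ be functions on it with $\sum_b\psi_b\le1$. For every $t>0$,*
$$\frac1M\sum_b\mathbb E_{P_b}[\psi_b]\le\frac tM+\max_bP_b\{\xi:P_b(\xi)>tQ(\xi)\}.$$

For a randomized algorithm, we apply Lemma 2.2 after averaging $\psi_b$ over the internal randomness.

## 3. Few samples setting

For $z\ge1$ and integers $m\ge0$, $j\ge1$, let
$$\varphi_0(m,z)=\frac1z,\qquad\varphi_j(m,z)=\min\Big\{z^{-1/(j+1)},\Big(\frac m{jz}\Big)^{j/(j+1)}\Big\},\qquad\Phi(m,z)=\max_{j\ge0}\varphi_j(m,z).$$
The maximum exists because $\varphi_j\to0$ as $j\to\infty$.

**Theorem 3.1.** *For all $m\ge0$ and $n\ge2$,*
$$\frac1{1600}\,\Phi(m,L)\le R(m,n)\le45\,\Phi(m,L).$$
*For $m\ge1$, Algorithm 1 achieves the first inequality.*

**Corollary 3.1.** *Fix $j\ge1$. For $L^{1-1/j}\le m\le L^{1-1/(j+1)}$,*
$$R(m,n)=\Theta\Big(\max\big\{L^{-1/(j+1)},\ (m/L)^{(j+1)/(j+2)}\big\}\Big),$$
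*with constants depending only on $j$.*

The $j$-th plateau therefore extends from $m=L^{1-1/j}$ to $m=L^{1-(j+2)/(j+1)^2}$. The curve begins as follows.

| Number of samples $m$ | Order of $R(m,n)$ |
|---|---|
| $0$ | $L^{-1}$ |
| $1$ to $L^{1/4}$ | $L^{-1/2}$ |
| $L^{1/4}$ to $L^{1/2}$ | $(m/L)^{2/3}$ |
| $L^{1/2}$ to $L^{5/9}$ | $L^{-1/3}$ |
| $L^{5/9}$ to $L^{2/3}$ | $(m/L)^{3/4}$ |
| $L^{2/3}$ to $L^{11/16}$ | $L^{-1/4}$ |

The proofs for this section are deferred to Appendix B. To see where the two terms in $\varphi_j$ come from, hide one block of mass $1/(rL)$ among $L$ blocks of mass about $1/L$. To achieve ratio of order $r$, an algorithm must find this block with probability of order $r$. Suppose it looks for a block containing $j$ samples.

- The hidden block collects $j$ samples with probability roughly $(m/(jrL))^j$. This is at least $r$ when $r\le(m/(jL))^{j/(j+1)}$.
- A $j$-fold collision raises the posterior probability of a block from $1/L$ to about $r^{-j}/L$. This is at least $r$ when $r\le L^{-1/(j+1)}$.

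The second condition does not involve $m$, because extra samples create true and false collisions in the same proportion. The ratio stalls until $(j+1)$-fold collisions become likely enough to help.

### 3.1. Two properties of dyadic blocks

Let $B_b=\{2^{b-1},\dots,2^b-1\}$ and $K=\lfloor\log_2n\rfloor+1$, so that $L\le K\le2L$. Let $\mathbf q^{[b]}$ be the strategy that rejects the first $\lfloor2^{b-2}\rfloor$ candidates and accepts the next record. The first property is that block masses determine the optimum up to a constant factor.

**Lemma 3.1.** *Let $w_b=\sum_{i\in B_b}p_i$. Then $A(\mathbf p,\mathbf q^{[b]})\ge w_b/3$ for every $b$, and $A^*(\mathbf p)\le3\max_bw_b$.*

The second property bounds the expected mass of the most frequently sampled block.

**Lemma 3.2.** *Draw $m\ge1$ samples from a probability vector $\mathbf w$ on $[K]$. Let $J$ be a most frequent value, with ties broken uniformly at random. Then*
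$$\mathbb E[w_J]\ge\frac1{87}\,\Phi(m,K)\max_bw_b.$$

### 3.2. Most frequent block algorithm

> **Algorithm 1.** *Input:* $m\ge1$ samples of $N$.
> 1. Count the samples in each block $B_b$.
> 2. Choose $J$ uniformly among the blocks with the largest count.
> 3. Output $\mathbf q^{[J]}$.

The algorithm uses neither $n$ nor the index $j$ that maximizes $\varphi_j$. For $m=1$ its analysis takes one line. With $\omega=\max_bw_b$,
$$\mathbb E[w_J]=\sum_bw_b^2\ge\max\{\omega^2,1/K\}\ge\omega/\sqrt K.$$
Thus a single sample gives ratio at least $1/(9\sqrt K)$. It also gives success probability at least $A^*(\mathbf p)^2/27$ for every $\mathbf p\in\Delta$.

### 3.3. Sample lower bound

The second inequality of Theorem 3.1 holds already for distributions that are uniform on the powers of two, apart from one inflated atom. The success probabilities of any strategy at these horizons sum to at most $2$. A strategy can therefore be read as a randomized guess of the inflated atom, and Lemma 2.2 limits how good that guess can be.

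## 4. Many samples setting

For ratios that are not too small, we determine the sample complexity including its leading constant.

**Theorem 4.1.** *Let $r=r_n\in(0,1)$ satisfy $\log(1/r)=o(\sqrt{\log L})$ as $n\to\infty$. Then*
$$m^*(r,n)=(1+o(1))\,\frac{L\log L}{h(1/r)}=(1+o(1))\,\frac{r}{r-1-\log r}\,L\log L.\tag{2}$$

The ratio $r$ may tend to $1$ arbitrarily fast. At the other end, the condition on $r$ marks where the staircase takes over. Suppose that $\log(1/r)/\sqrt{\log L}\to\infty$ and $r\ge L^{-1/2}$. Put $r'=1600r$ and $j=\lfloor\log L/\log(1/r')\rfloor$. By Theorem 3.1, $\lceil jL(r')^{1+1/j}\rceil$ samples suffice. This is of smaller order than (2), since $(r')^{1/j}\to0$.

The proofs for this section are deferred to Appendix C.

### 4.1. A one-sided approximation of $A(\cdot,\cdot)$

Let $\hat{\mathbf p}$ be the empirical distribution of the $m$ samples. For $x>1$, define
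$$D=\sup_i\big(g_i(\hat{\mathbf p})\log x-(x-1)g_i(\mathbf p)\big)^+.$$
The expression in parentheses is linear in $g$. Hence (1) gives, for all $\mathbf q\in\mathcal S$ simultaneously,
$$(x-1)A(\mathbf p,\mathbf q)\ge A(\hat{\mathbf p},\mathbf q)\log x-D.\tag{3}$$

**Lemma 4.1.** *For every $\mathbf p\in\Delta$, $x>1$ and $\tau\ge3$,*
$$\mathbb E\big[(mD-\tau)^+\big]\le22\,m\,h(x)\,(\tau+1)e^{-\tau}.$$

### 4.2. Guarded plug-in algorithm

The *plug-in strategy* is a maximizer $\tilde{\mathbf q}$ of $A(\hat{\mathbf p},\cdot)$, which backward induction computes. When its empirical value is small, we replace it with the equalizing strategy.

> **Algorithm 2.** *Input:* $m$ samples of $N$, the bound $n$, and $x>1$.
> 1. Compute $\hat{\mathbf p}$ and the plug-in strategy $\tilde{\mathbf q}$.
> 2. If $A^*(\hat{\mathbf p})\ge x/(L+1)$, output $\tilde{\mathbf q}$. Otherwise output $\mathbf q^\circ$.

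**Theorem 4.2.** *Let $x>1$ and $\alpha>0$, and suppose that $\tau:=m\alpha h(x)/x\ge3$. The inequality*
$$\mathbb E[A(\mathbf p,\hat{\mathbf q})]\ge\frac{A^*(\mathbf p)}x-22(\tau+1)e^{-\tau}\log x$$
*holds in each of the following cases:*

*(i) $\hat{\mathbf q}$ is the plug-in strategy, and $\mathbf p\in\Delta$ has $A^*(\mathbf p)\ge\alpha$;*

*(ii) $\hat{\mathbf q}$ is the output of Algorithm 2, $\alpha=x/(L+1)$, and $\mathbf p\in\Delta^{(n)}$.*

### 4.3. Sample lower bound

**Theorem 4.3.** *Let $r=r_n$ be as in Theorem 4.1, and fix $\eta\in(0,1)$. For all large $n$ there are a number $r'<r$ and a finite family $\mathcal F\subset\Delta^{(n)}$ with the following properties. Every $\mathbf p\in\mathcal F$ has $A^*(\mathbf p)\ge(1-o(1))/(rL)$. Every algorithm that uses*
$$m\le\frac{1-\eta}{(1+\eta)^4}\cdot\frac{L\log L}{h(1/r)}$$
*samples has ratio at most $r'$ on some $\mathbf p\in\mathcal F$.*

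The family of Section 3.3 loses constant factors, so we use a different one. We start from a distribution with $g_i\approx1/L$ at almost all scales. At $L^{1-o(1)}$ scales, we gather mass into an atom of size about $1/L$, without raising the optimum. We then inflate a bounded number of these atoms by a factor close to $1/r$.

An informed decision maker stops only in a short window before each inflated atom, and thereby collects almost the whole gain. An algorithm with too few samples is unlikely to locate any inflated atom.

### 4.4. Distributions with unbounded support

The support bound can be replaced by a lower bound on the optimum.

**Theorem 4.4.** *Fix $r\in(0,1)$. As $\alpha\to0$, the number of samples needed to guarantee ratio $r$ on $\{\mathbf p\in\Delta:A^*(\mathbf p)\ge\alpha\}$ is*
$$(1+o(1))\,\frac{\log(1/\alpha)}{\alpha\,(r-1-\log r)}.$$
*The plug-in strategy attains this bound without knowing $\alpha$ or $r$.*

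## 5. Conclusion

We have determined the competitive value of $m$ samples of the horizon up to universal constants. We have also found the exact leading constant of the sample complexity for every ratio above $\exp(-o(\sqrt{\log\log n}))$. The constants in Theorem 3.1 are not optimized, and since $L$ grows slowly, the plateaus are an asymptotic phenomenon. The leading constants on the staircase remain open, starting with that of $R(1,n)$.

## Appendix A. Proof of results in Section 2

**Proof of Lemma 2.1.** By induction, $\prod_{l\le i}(1-q_l^\circ/l)=1-H_i/(L+1)$ for $i\le n$. Hence $\mu_i(\mathbf q^\circ)=1/(i(L+1))$ for $i\le n$. The claim follows from (1) and $\sum_ig_i(\mathbf p)/i=\sum_jp_j=1$. ∎

**Proof of Lemma 2.2.** Since $\psi_b\le1$, we have $\mathbb E_{P_b}[\psi_b]\le t\,\mathbb E_Q[\psi_b]+P_b\{\xi:P_b(\xi)>tQ(\xi)\}$. Average over $b$. ∎

## Appendix B. Proof of results in Section 3

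We use two facts about $X\sim\mathrm{Bin}(m,\pi)$. First, $\mathbb P[X\ge s]\le\binom ms\pi^s\le(em\pi/s)^s$ for integers $s\ge1$. Second, $\mathbb P[X\ge\lfloor m\pi\rfloor]\ge1/2$ (Kaas and Buhrman, 1980).

**Proof of Lemma 3.1.** For $b=1$, the strategy accepts the first candidate and succeeds when $N=1$. For $b\ge2$ and $N\in B_b$, put $l=2^{b-2}$ and $y=l/N\in(1/4,1/2]$. The success probability is
$$\frac lN\sum_{i=l}^{N-1}\frac1i\ge y\log\frac1y\ge\frac{\log2}2>\frac13,$$
where the second inequality holds by concavity.

For $i\in B_b$, the blocks $B_b,B_{b+1},B_{b+2},\dots$ contribute at most $w_b,\ w_{b+1},\ w_{b+2}/2,\ w_{b+3}/4,\dots$ to $g_i(\mathbf p)$. Hence $g_i(\mathbf p)\le3\max_bw_b$. ∎

**Proof of Lemma 3.2.** Let $c_b$ be the number of samples equal to $b$, and assume $w_1=\omega:=\max_bw_b$.

*Step 1: comparison with other rules.* Let $J'$ be any selection rule that is equivariant under relabelling of $[K]$. We claim that $\mathbb E[w_J]\ge\mathbb E[w_{J'}]$. This is the argument of Bahadur and Goodman.

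Relabel $\mathbf w$ by a uniformly random permutation $\sigma$, which changes neither expectation. If $c_a\ge c_b$, then
$$\sum_\sigma(w_{\sigma(a)}-w_{\sigma(b)})\prod_dw_{\sigma(d)}^{c_d}\ge0.$$
Indeed, pairing $\sigma$ with its composition with the transposition $(a\,b)$ gives a nonnegative multiple of $(y-z)(y^{c_a}z^{c_b}-z^{c_a}y^{c_b})\ge0$, where $y=w_{\sigma(a)}$ and $z=w_{\sigma(b)}$. So a largest count maximizes the posterior mean of the selected mass, which proves the claim.

Comparison with a uniform choice gives $\mathbb E[w_J]\ge1/K\ge\omega\varphi_0(m,K)$. For $j>m$ we have $\varphi_j\le K^{-j/(j+1)}\le K^{-1/2}=\varphi_1$. It therefore suffices to fix $1\le j\le m$, put $r=\varphi_j(m,K)$, and prove $\mathbb E[w_J]\ge r\omega/(32e)$. By the definition of $r$,
$$Kr^{j+1}\le1,\qquad m/j\ge Kr^{1+1/j}.\tag{4}$$
Call $b$ *light* if $w_b<r\omega/(4e)$, and *heavy* otherwise. Cell $1$ is heavy.

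*Step 2: the case $\omega\le4/(Kr)$.* Here $\mathbb E[w_J]\ge1/K\ge r\omega/4$.

*Step 3: the case $m\omega\ge j+1$.* Let $s=\lfloor m\omega\rfloor$, so that $s\ge j+1\ge2$ and $m\omega\le2s$. Then $\mathbb P[c_1\ge s]\ge1/2$. Each light $b$ has $\mathbb P[c_b\ge s]\le(r/2)^s$, and these probabilities sum to at most $Kr^{j+1}2^{-s}\le1/4$. Hence $J$ is heavy with probability at least $1/4$, and $\mathbb E[w_J]\ge r\omega/(16e)$.

*Step 4: the case $\omega>4/(Kr)$ and $m\omega<j+1$.* Put $y=m\omega/(4j)$. Then $2y\le1$, and $y^j\ge r$ by (4). Form $j$ disjoint groups of $\lfloor m/j\rfloor\ge m/(2j)$ samples. Each group contains the value $1$ with probability at least $1-e^{-2y}\ge y$. Hence
$$\mathbb P[c_1\ge j]\ge y^j.$$

Let $X$ count the light cells with $c_b\ge j$, and let $Y$ count the heavy cells $b\ne1$ with $c_b\ge j$. A light cell has $\mathbb P[c_b\ge j]\le(ry)^j$, so (4) gives $\mathbb E[X]\le y^j/r$. Let $J'$ be uniform on $\{b:c_b\ge j\}$, or on $[K]$ if this set is empty. This rule is equivariant.

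If $\mathbb P[Y>X]\ge1/4$, then $J'$ is heavy with probability at least $1/8$, and $\mathbb E[w_{J'}]\ge r\omega/(32e)$.

Otherwise, Markov's inequality for $X$ shows that the event $E=\{X+Y\le8y^j/r\}$ has probability at least $1/2$. Given $c_1=i$, the other counts are multinomial with $m-i$ trials, so $\mathbb P[E\mid c_1=i]$ is nondecreasing in $i$. Therefore
$$\mathbb P[E,\ c_1\ge j]\ge\mathbb P[E]\,\mathbb P[c_1\ge j]\ge y^j/2.$$
On this event, $J'=1$ with probability at least $1/(1+8y^j/r)\ge r/(9y^j)$. Thus $\mathbb E[w_{J'}]\ge r\omega/18$.

Step 1 and $32e<87$ complete the proof. ∎

**Proof of Theorem 3.1.** Since $L\le K\le2L$, we have $\Phi(m,L)/2\le\Phi(m,K)\le\Phi(m,L)$.

*First inequality.* For $m=0$, use Lemma 2.1. For $m\ge1$, Lemmas 3.1 and 3.2 show that Algorithm 1 has ratio at least $\Phi(m,K)/(9\cdot87)\ge\Phi(m,L)/1600$.

*Second inequality.* Let $r=\Phi(m,K)\ge1/K$. We may assume $r\le1/(2e)$, since otherwise $45r>1$. Put $y=1/(er)-1$, so that $1/(2er)\le y\le K$. Let $\mathbf u$ be uniform on $\{2^{b-1}:b\in[K]\}$, and define
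$$\mathbf p^b=(1-y/K)\,\mathbf u+(y/K)\,\boldsymbol\delta^{(2^{b-1})},\qquad b\in[K].$$
Lemma 3.1 gives $A^*(\mathbf p^b)\ge y/(3K)$. Summing a geometric series gives $g_i(\mathbf u)\le2/K$ for all $i$.

Fix an algorithm and put $\psi_b=A(\boldsymbol\delta^{(2^{b-1})},\hat{\mathbf q})/2$. Then $\sum_b\psi_b=KA(\mathbf u,\hat{\mathbf q})/2\le1$, and $A(\mathbf p^b,\hat{\mathbf q})\le2/K+2y\psi_b/K$. Let $P_b$ and $Q$ be the laws of the samples under $\mathbf p^b$ and $\mathbf u$. The ratio on $\mathbf p^b$ is at most
$$6/y+6\,\mathbb E_{P_b}[\psi_b].\tag{5}$$

Choose $j\ge0$ with $K^{-1/(j+1)}\le r<K^{-1/(j+2)}$. Since $\varphi_{j+1}(m,K)\le r$, we must have
$$\frac m{(j+1)K}\le r^{(j+2)/(j+1)}.$$
The likelihood ratio $P_b/Q$ is at most $(1+y)^{c_b}$, where $c_b$ counts the samples equal to $2^{b-1}$. Take $t=(1+y)^j\le r^{-j}$, so that $t/K\le r$. Under $P_b$, each sample equals $2^{b-1}$ with probability at most $(1+y)/K=1/(erK)$. Hence
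$$P_b\{P_b>tQ\}\le P_b\{c_b\ge j+1\}\le\Big(\frac m{(j+1)Kr}\Big)^{j+1}\le r.$$
By Lemma 2.2, some $b$ has $\mathbb E_{P_b}[\psi_b]\le2r$. For this $b$, (5) is at most $12er+12r\le45r$. ∎

**Proof of Corollary 3.1.** Here $m\le L$. For $i\le j$ we have $\varphi_i(m,L)\le L^{-1/(j+1)}$, and for $i>j$ we have $\varphi_i(m,L)\le(m/L)^{(j+1)/(j+2)}$. In the stated range, $\varphi_j(m,L)\ge L^{-1/(j+1)}/j$ and $\varphi_{j+1}(m,L)\ge(m/L)^{(j+1)/(j+2)}/(j+1)$. Apply Theorem 3.1. ∎

## Appendix C. Proof of results in Section 4

For $x\ge1$,
$$x-1-\log x\le h(x)\le(x-1)\log x,\qquad x\log^2x\le(2+\log x)h(x).\tag{6}$$
The first two inequalities follow from $h(x)=\int_1^x\log y\,dy$. In the third, the difference of the two sides vanishes at $1$ and has derivative $h(x)/x$.

For $c,d>0$ we have $h(1+cd)=c\int_0^d\log(1+cy)\,dy$. Concavity of the logarithm then gives
$$h(1+cd)\le c^2h(1+d)\ \text{ if }c\ge1,\qquad h(1+cd)\ge c^2h(1+d)\ \text{ if }c\le1.\tag{7}$$

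**Proof of Lemma 4.1.** Put $t=\log x$, $\kappa=mh(x)$ and $g_i=g_i(\mathbf p)$, and fix $u\ge2$. If $X_j$ counts the samples equal to $j$, then $mD>u+1$ exactly when
$$\sum_{j\ge i}\frac ij\big(tX_j-m(x-1)p_j\big)>u+1\quad\text{for some }i.\tag{8}$$
This event is increasing in the counts, and a Poisson variable with integer mean $m$ is at least $m$ with probability at least $1/2$. At the cost of a factor $2$, we may therefore take the $X_j$ to be independent Poisson variables with means $mp_j$.

Define $a_1=1$ and $a_{b+1}=\lfloor(1+1/u)a_b\rfloor+1$. Fix $b$ and write $a=a_b$. For $a\le i<a_{b+1}$, put
$$Y_i=\sum_{j\ge i}\frac aj\big(tX_j-m(x-1)p_j\big).$$
Since $i/a\le1+1/u$, the inequality in (8) at such an index implies $Y_i>u$. We claim that
$$\mathbb P\Big[\max_{a\le i<a_{b+1}}Y_i>u\Big]\le4\kappa g_ae^{-u}.\tag{9}$$

Suppose first that $\kappa g_a>1$. The exponential of the $j$-th summand of $Y_i$ has mean
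$$\exp\Big(mp_j\big[e^{ta/j}-1-(a/j)(e^t-1)\big]\Big)\le1,$$
by convexity and $a/j\le1$. As $i$ decreases, $e^{Y_i}$ is thus a nonnegative supermartingale with initial mean at most $1$. Its maximal inequality bounds the probability by $e^{-u}$, which gives (9).

Suppose now that $\kappa g_a\le1$. The process $Y_i'=t\sum_{j\ge i}(a/j)(X_j-mp_j)$ is a mean-zero martingale as $i$ decreases, and $Y_i'\ge Y_i$. Let $f(z)=e^z-1-z$, a nonnegative convex function with $f(0)=0$. By (6), $f(t)\le h(x)$, so
$$\mathbb E[f(Y'_a)]=\exp\Big(m\sum_{j\ge a}p_jf(ta/j)\Big)-1\le e^{\kappa g_a}-1\le2\kappa g_a.$$
Doob's inequality for the submartingale $f(Y_i')$, together with $f(u)\ge e^u/2$, again gives (9).

Since $a_{b+1}>(1+1/u)a_b$,
$$\sum_bg_{a_b}=\sum_jp_j\sum_{b:\,a_b\le j}\frac{a_b}j\le u+1.$$
Sum (9) over $b$ and restore the factor $2$. With $v=u+1$, this gives $\mathbb P[mD>v]\le8e\kappa ve^{-v}$ for all $v\ge3$. Integrating over $v\ge\tau$ and using $8e<22$ proves the lemma. ∎

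**Proof of Theorem 4.2.** Let $W=(D-\tau/m)^+/(x-1)$. By Lemma 4.1 and (6),
$$\mathbb E[W]\le22(\tau+1)e^{-\tau}\log x.$$
Write $\hat A=A^*(\hat{\mathbf p})$. Since $A(\hat{\mathbf p},\mathbf q)$ is an unbiased estimate of $A(\mathbf p,\mathbf q)$ for each fixed $\mathbf q$, we have $\mathbb E[\hat A]\ge A^*(\mathbf p)$.

Apply (3) to $\tilde{\mathbf q}$, and use $\tau/m=\alpha h(x)/x$ and $\log x=(x-1+h(x))/x$. This yields
$$A(\mathbf p,\tilde{\mathbf q})\ge\frac{\hat A}x+\frac{h(x)}{x(x-1)}(\hat A-\alpha)-W.\tag{10}$$
Taking expectations proves (i).

For (ii), if $\hat A\ge\alpha$, the output is $\tilde{\mathbf q}$, whose value is at least $\hat A/x-W$ by (10). If $\hat A<\alpha$, the output is $\mathbf q^\circ$, whose value is $1/(L+1)=\alpha/x>\hat A/x$. In both cases the value is at least $\hat A/x-W$, and we again take expectations. ∎

**Proof of Theorem 4.3.** Choose an integer $C\ge2$, and then an integer $k\ge1$, such that $\rho=1-1/C$ satisfies
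$$\rho^2(1-\rho^k)\ge1/(1+\eta).$$
Both depend only on $\eta$. Put $d=1/r-1$ and $x=1+(1+\eta)^2d$. Then $1/r\le x\le4/r$, and by (7) the assumption on $m$ implies
$$mh(x)\le(1-\eta)L\log L.\tag{11}$$

*Step 1: a base measure.* Let $M=\lfloor L/\log L\rfloor$, $s=\lfloor n/4\rfloor$, and $a_u=C^{2u}$ for $u\in[kM]$. For large $n$ we have $Ca_{kM}<s$. Let $V$ be the maximum of $A(\boldsymbol\delta^{(n)},\mathbf q)$ over strategies that reject the first $s$ candidates. The strategy $\mathbf q^{[K]}$ is one of them, so $V\ge1/3$ by Lemma 3.1. Define
$$\lambda_i=\begin{cases}1/(Ca_u)&\text{if }a_u<i\le Ca_u\text{ for some }u\in[kM],\\1/i&\text{for all other }i\le s,\\1/(Vn)&\text{if }s<i\le n,\\0&\text{if }i>n.\end{cases}$$
This sequence is nonincreasing. Hence $\nu_i=i(\lambda_i-\lambda_{i+1})$ defines a nonnegative measure $\boldsymbol\nu$ on $[n]$, with $g_i(\boldsymbol\nu)=i\lambda_i$ and $\nu_{a_u}=\rho$. Its total mass $\sum_i\lambda_i$ lies between $H_s-kM\log C$ and $L+3$, so it is $(1+o(1))L$.

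We have $g_i(\boldsymbol\nu)\le1$ for $i\le s$. For $i>s$ we have $g_i(\boldsymbol\nu)=g_i(\boldsymbol\delta^{(n)})/V$, so the best value from continuing past $s$ is exactly $1$. Consequently,
$$A(\boldsymbol\nu,\mathbf q)\le1\quad\text{for all }\mathbf q\in\mathcal S.\tag{12}$$

*Step 2: the family.* Partition $[kM]$ into sets $G_1,\dots,G_k$ of size $M$. For $\mathbf u=(u_1,\dots,u_k)\in G_1\times\dots\times G_k$, let
$$\boldsymbol\nu^{\mathbf u}=\boldsymbol\nu+(x-1)\rho\sum_{l=1}^k\boldsymbol\delta^{(a_{u_l})}.$$
These measures share a total mass $Z$, and $Z=(1+o(1))L$ because $x=L^{o(1)}$. Let $\mathcal F$ consist of the distributions $\boldsymbol\nu^{\mathbf u}/Z$. Ratios are unaffected by this normalization.

Consider the disjoint windows $I_u=\{i:\rho a_u<i\le a_u\}$. On each of them $g_i(\boldsymbol\nu)=1$. Since $\rho a_u$ is an integer, a window contains no record with probability $\prod_{i\in I_u}(1-1/i)=\rho$.

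Take the strategy that, up to time $s$, accepts exactly the records in $I_{u_1}\cup\dots\cup I_{u_k}$, and afterwards follows a maximizer in the definition of $V$. Its value under $\boldsymbol\nu$ is exactly $1$. It stops in a window with probability $1-\rho^k$, and there the added atoms increase $g_i$ by at least $(x-1)\rho^2$. Therefore
$$A^*(\boldsymbol\nu^{\mathbf u})\ge1+(x-1)\rho^2(1-\rho^k)\ge1/r+\eta d.\tag{13}$$
In particular, every member of $\mathcal F$ has optimum at least $1/(rZ)=(1-o(1))/(rL)$.

*Step 3: the inflated atoms cannot be located.* Fix an algorithm and put $\psi_u=\rho A(\boldsymbol\delta^{(a_u)},\hat{\mathbf q})$. By (12) and $\nu_{a_u}=\rho$,
$$\sum_u\psi_u\le1,\qquad A(\boldsymbol\nu^{\mathbf u},\hat{\mathbf q})\le1+(x-1)\sum_{l=1}^k\psi_{u_l}.\tag{14}$$

Fix $l$ and all coordinates of $\mathbf u$ except $u_l$. For $u\in G_l$, let $P_u$ be the law of the samples when $u_l=u$. Let $Q$ be their law when the $l$-th added atom is omitted and the measure is renormalized. The log-likelihood ratio of $P_u$ to $Q$ is
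$$\Lambda=c\log x+m\log\big(1-(x-1)\rho/Z\big),$$
where $c$ counts the samples equal to $a_u$. Under $P_u$ we have $c\sim\mathrm{Bin}(m,x\rho/Z)$. For large $n$ we have $\rho L\le Z$, so (11) and (6) give
$$\mathbb E[\Lambda]\le\frac{m\rho h(x)}Z\le(1-\eta)\log L,\qquad\operatorname{Var}[\Lambda]\le\frac{m\rho x\log^2x}Z\le(2+\log x)\log L.$$
The variable $\Lambda$ is a sum of $m$ independent terms, each within $\log x$ of its mean. Bernstein's inequality yields
$$P_u\big\{\Lambda>(1-\eta/2)\log L\big\}\le\exp\Big(-\frac{\eta^2\log L}{10(2+\log x)}\Big).$$
Apply Lemma 2.2 with $t=L^{1-\eta/2}$. For uniformly random $\mathbf u$, we obtain
$$\mathbb E[\psi_{u_l}]\le\epsilon_n:=\frac{L^{1-\eta/2}}M+\exp\Big(-\frac{\eta^2\log L}{10(2+\log x)}\Big).$$
Since $\log x=o(\sqrt{\log L})$, we have $\epsilon_n/r\le x\epsilon_n\to0$.

*Step 4: the ratio.* By (13), (14) and $x-1\le4d$, the ratio on some member of $\mathcal F$ is at most
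$$r':=\frac{1+4kd\epsilon_n}{1/r+\eta d}.$$
This is less than $r$ as soon as $4k\epsilon_n<r\eta$, which holds for all large $n$. ∎

**Proof of Theorem 4.1.** The lower bound on $m^*(r,n)$ follows from Theorem 4.3 by letting $\eta\to0$.

For the upper bound, fix $\eta\in(0,1)$. Run Algorithm 2 with
$$x=1+(1-\eta)(1/r-1),\qquad m=\Big\lceil\frac{(1+\eta)(L+1)\log L}{h(x)}\Big\rceil.$$
In Theorem 4.2(ii), this gives $\tau\ge(1+\eta)\log L$. Since $A^*(\mathbf p)\ge1/(L+1)$ by Lemma 2.1, the ratio is at least
$$1/x-O(L^{-\eta}\log L)\cdot\log x,$$
with an absolute implied constant. On the other hand,
$$1/x-r=\eta(1/r-1)\,r/x\ge\eta r^2\log x,$$
and $r^2=L^{-o(1)}$. The ratio is therefore at least $r$ for large $n$.

By (7), $h(x)\ge(1-\eta)^2h(1/r)$. The rounding of $m$ is negligible because $h(x)\le L^{o(1)}$. Letting $\eta\to0$ proves (2). ∎

**Proof of Theorem 4.4.** Note that $r\,h(1/r)=r-1-\log r$, and fix $\eta\in(0,1)$.

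For the upper bound, take $x=1+(1-\eta)(1/r-1)$ and
$$m=\Big\lceil\frac{(1+\eta)\,x\log(1/\alpha)}{\alpha\,h(x)}\Big\rceil.$$
By Theorem 4.2(i), the plug-in strategy has ratio at least $1/x-O(\alpha^\eta\log(1/\alpha))$. This exceeds $r$ for small $\alpha$.

For the lower bound, choose $n$ with $L=(1-\eta+o(1))/(r\alpha)$. For small $\alpha$, every member of the family in Theorem 4.3 has optimum at least $\alpha$. The number of samples needed is thus at least
$$\frac{(1-\eta)^2-o(1)}{(1+\eta)^4}\cdot\frac{\log(1/\alpha)}{\alpha\,r\,h(1/r)}.$$
Letting $\eta\to0$ in both bounds completes the proof. ∎
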